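\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=20mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Disk}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\title{The Optimal Change of Variables for Computing\\ the Matrix Fractional Power with the Trapezoidal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

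\begin{document}
\maketitle

\begin{abstract}
Trapezoidal formulas for the matrix fractional power $A^\alpha$, $0<\alpha<1$, are studied.
Let $\epsilon$ be the tolerance and $L=\log(1/\epsilon)$.
For a Hermitian positive definite matrix with a large condition number $\kappa$, the standard double exponential (DE) formula uses about $(L/2\pi^2)\log\kappa\cdot\log L$ abscissas as $\epsilon\to0$.
An elementary DE transformation is proposed that replaces the product $\log\kappa\cdot\log L$ by the sum $\log\kappa+4\log L+O(1)$ for fixed $\alpha$, and an explicit error bound is proved.
Then, the best possible transformation is determined for every matrix that has at least two distinct eigenvalues and none on $(-\infty,0]$.
All increasing $C^1$ transformations independent of $\epsilon$ are allowed, and the accuracy is required to persist when the mesh is refined or the interval is widened.
Each of them needs at least $(L/\pi^2)(2\log L+E_*-o(1))$ abscissas along a sequence of tolerances tending to zero, and one of them needs at most $(L/\pi^2)(2\log L+E_*+o(1))$ for all small tolerances.
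The constant $E_*$ is expressed through a hyperbolic metric determined by the spectrum and $\alpha$.
\end{abstract}

\section{Introduction}
Let $A\in\C^{n\times n}$ have no eigenvalue on $(-\infty,0]$, and let $0<\alpha<1$.
The principal power $A^\alpha=\exp(\alpha\log A)$, which is needed for instance in fractional diffusion problems, has the representation
\begin{equation}\label{eq:int}
 A^\alpha=\frac{\sin(\alpha\pi)}{\pi}\int_0^\infty t^{\alpha-1}A(tI+A)^{-1}\dd t .
\end{equation}
A common way to evaluate it is to substitute $t=t(x)$ and apply the trapezoidal rule.
The shifts and weights are then positive, the shifted systems can be solved independently, and all solutions are reused when the mesh size is halved.
This paper asks which substitution is best.

Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang \cite{TSMKZ} analyzed the double exponential (DE) formula \cite{TM} that corresponds to $t(x)=\exp(\pi\sinh(x)/2)$ in \eqref{eq:int}.
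For a Hermitian positive definite (HPD) matrix with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, their estimate for $m$ abscissas on a suitable interval $[l,r]$ is
\begin{equation}\label{eq:old}
 O\left(\exp\left(-\frac{2\pi d_0(\sqrt\kappa)}{r-l}\,m\right)\right),
 \qquad d_0(\sqrt\kappa)\sim\frac{2\pi}{\log\kappa}\quad(\kappa\to\infty),
\end{equation}
where $d_0$ is the half-width of the strip in which the integrand is analytic.
For the tolerance $\epsilon=\e^{-L}$, one has $r-l\sim2\log L$ as $L\to\infty$.
Thus, for large $\kappa$,
\begin{equation}\label{eq:oldcount}
 m\approx\frac{L}{2\pi^2}\,\log\kappa\cdot\log L .
\end{equation}

We improve this result in two steps.
First, we propose the transformation
\begin{equation}\label{eq:new}
 t(x)=\frac{\sinh(c\,\e^{x})}{\sinh(c\,\e^{-x})},\qquad c^2=\frac{\pi}{2\sqrt\kappa},
\end{equation}
whose strip has half-width $\pi/2$ for every $\kappa$.
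For HPD matrices as above, $\kappa\ge4$, and any $B\ge5$, Theorem~\ref{thm:explicit} gives a relative error of at most $14B^2\e^{-B}$ with
\begin{equation}\label{eq:newcount}
 m\le\frac{B}{2\pi^2}\left(\log\kappa+4\log B+2\log\frac{2}{\pi\alpha(1-\alpha)}\right)+2 .
\end{equation}

Second, we minimize over all increasing $C^1$ transformations that do not depend on $\epsilon$.
We count the abscissas needed for the accuracy $\epsilon$ to be reached and to persist on all finer meshes and wider intervals.
Suppose that $A$ has at least two distinct eigenvalues; it need not be Hermitian or diagonalizable.
Our main result, Theorem~\ref{thm:main}, states that the optimal count is
\begin{equation}\label{eq:optcount}
 \frac{L}{\pi^2}\Bigl(2\log L-\log\bigl(\alpha(1-\alpha)\gamma\bigr)+o(1)\Bigr),
\end{equation}
where $\gamma$ is a conformal invariant determined by the spectrum and $\alpha$.
One transformation achieves \eqref{eq:optcount} for all small $\epsilon$, and every transformation needs that many abscissas along a sequence $\epsilon\to0$.
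The leading term does not depend on the matrix.
It corresponds to the error $\exp(-(\pi^2/2+o(1))m/\log m)$, which \eqref{eq:old} gives only for $\kappa=1$.
The theorem also applies to classes of matrices.
For the HPD class with $\kappa\ge100$, the elementary transformation \eqref{eq:new} exceeds \eqref{eq:optcount} by fewer than $L/\pi^2$ abscissas when $\epsilon$ is small.

Several other studies treat trapezoidal formulas for fractional powers.
Aceto and Novati \cite{AN} and Rieder \cite{Rieder} give estimates for operators with unbounded spectrum.
Otsuka et al.\ \cite{Otsuka} control the errors of the shifted solves, and Okayama and Setogawa \cite{OS} improve the related DE algorithms for the logarithm.
The idea of restoring the full strip of a DE formula by steering the transformation around the singularities is due to Slevinsky and Olver \cite{SO}; see also Kyoya and Tanaka \cite{KT}.
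Our upper bounds follow this idea.

The closest earlier result to our lower bound is that of Sugihara \cite{Sugihara}.
He proved that the DE formula is nearly optimal in the worst case over weighted Hardy spaces on a strip, and that these spaces are trivial for faster decaying weights.
His theory presupposes analyticity and concerns a whole ball of integrands.
Theorem~\ref{thm:main} assumes no analyticity, holds for a single matrix, and gives two asymptotic terms exactly.
Its optimal transformation is built from a universal covering map.
Such maps were shown by Costin and Dunne \cite{CD} to be optimal for a different problem, the continuation of truncated Taylor series.

Methods of other types converge geometrically.
These include the contour integrals of Hale, Higham, and Trefethen \cite{HHT}, which use complex shifts for general $\alpha$.
For HPD matrices, the rational interpolants of Beckermann, Bisch, and Luce \cite{BBL} use about $L\log(16\kappa)/(2\pi^2)$ positive shifts, all of which change with $\alpha$ and $m$.
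The bound of Massei and Robol \cite{MR} for shifts independent of $\alpha$ is twice as large.
For fixed $\alpha$ and large $L$ with $\log L\ll\log\kappa$, the count \eqref{eq:newcount} matches the former to leading order and is half of the latter, although the grids are nested and \eqref{eq:new} does not involve $\alpha$.
For fixed $\kappa$ and $\epsilon\to0$, the geometric methods are faster.
Theorem~\ref{thm:main} shows that no transformation in our class can close this gap.

Section~\ref{sec:trap} defines the formulas and their cost.
Section~\ref{sec:explicit} analyzes \eqref{eq:new} and states the algorithm.
Section~\ref{sec:opt} determines the optimal transformation and compares the convergence speeds, and Section~\ref{sec:concl} concludes.
An interpolation lemma is proved in Appendix~\ref{app}.

\textbf{Notation:}
The symbol $\|\cdot\|$ applied to a matrix is the 2-norm.
We write $\D_d=\{z\colon|\im z|<d\}$, $\Hp=\{\zeta\colon\re\zeta>0\}$, and $\Disk$ for the open unit disk.
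Hyperbolic metrics have curvature $-1$, so that the metric of $\D_{\pi/2}$ is $|\mathrm{d}z|/\cos(\im z)$.
The Fourier transform is $\hat g(\xi)=\int g(x)\e^{-\ii\xi x}\dd x$.

\section{Trapezoidal formulas}\label{sec:trap}
A \emph{transformation} is a strictly increasing $C^1$ map $t$ from an open interval, bounded or not, onto $(0,\infty)$.
By \eqref{eq:int}, $A^\alpha=\int_\R F(x)\dd x$, where
\[
 F(x)=\frac{\sin(\alpha\pi)}{\pi}\,t'(x)\,t(x)^{\alpha-1}A\bigl(t(x)I+A\bigr)^{-1}
\]
on that interval and $F=0$ elsewhere.
We write $f_\lambda$ for $F$ when $A$ is a scalar $\lambda$.
If $N=(r-l)/h$ is a positive integer, the trapezoidal sum is
\[
 T(l,r,h)=\frac h2\bigl(F(l)+F(r)\bigr)+h\sum_{k=1}^{N-1}F(l+kh).
\]

Let $l<r$ and $h>0$.
A \emph{refinement} of $(l,r,h)$ is a triple $(l',r',h')$ such that $l'\le l$, $r'\ge r$, $0<h'\le h$, and $(r'-l')/h'$ is an integer.
Given a set $\A$ of matrices, we call $(l,r,h)$ \emph{$\epsilon$-admissible} if
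\[
 \|A^\alpha-T(l',r',h')\|\le\epsilon\qquad\text{for all $A\in\A$ and all refinements $(l',r',h')$.}
\]
This is the type of guarantee that separate bounds on the truncation and discretization errors provide.
The cost of the transformation is
\[
 m_t(\epsilon)=\inf\{(r-l)/h\colon (l,r,h)\text{ is $\epsilon$-admissible}\}\qquad(\inf\emptyset=\infty).
\]
An admissible triple has a refinement with at most $(r-l)/h+2$ abscissas.

We use the following standard bound. It extends to matrix-valued functions by considering $u^*F(z)v$ for unit vectors $u,v$.

\begin{theorem}[{\cite[Thm.~5.1]{TW}}]\label{thm:TW}
Let $g$ be analytic in $\D_d$, tend to zero uniformly there as $|z|\to\infty$, and satisfy $\int_\R|g(x+\ii y)|\dd x\le N$ for $|y|<d$. Then, for all $h>0$ and $x_0\in\R$,
\[
 \Bigl|h\sum_{k\in\mathbb Z}g(x_0+kh)-\int_\R g(x)\dd x\Bigr|\le\frac{2N}{\e^{2\pi d/h}-1}.
\]
\end{theorem}

\section{A new DE formula for HPD matrices}\label{sec:explicit}
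In this section, $\kappa\ge4$, and $t$ and $c>0$ are given by \eqref{eq:new}. Since
\begin{equation}\label{eq:logder}
 t'(x)/t(x)=c\e^x\coth(c\e^x)+c\e^{-x}\coth(c\e^{-x})\ge2,
\end{equation}
$t$ is a transformation.
For large $\kappa$ it behaves like $\e^{2x}$ while $t(x)$ is well inside the spectral interval, and it is double exponential outside.

\subsection{Strip of analyticity}
\begin{lemma}\label{lem:omit}
The function $t$ is analytic and nonzero in $\D_{\pi/2}$, and it takes no value in $[-\kappa^{1/2},-\kappa^{-1/2}]$ there.
\end{lemma}

\begin{proof}
The first claim holds because $\sinh$ has no zero in $\Hp$.
Let $\lambda\in[\kappa^{-1/2},\kappa^{1/2}]$.
With $\e^z=\ii w$, the equation $t(z)=-\lambda$ becomes
\[
 \phi(w):=\sin(cw)-\lambda\sin(c/w)=0 .
\]
It suffices to show that all zeros of $\phi$ are real.

Put $w_k=(k+\frac12)\pi/c>1$ for $k\ge0$.
On the circles $|w|=w_N$, the modulus of $\sin(cw)$ is bounded below independently of $N$, whereas $\sin(c/w)\to0$ as $N\to\infty$.
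For large $N$, the winding number of $\phi$ along $|w|=w_N$ is therefore $2N+1$.
Likewise, it is $-(2N+1)$ along $|w|=1/w_N$.
Hence, $\phi$ has $4N+2$ zeros between these circles.

We have $0<\sin(c/w_k)<2c^2/\pi=\kappa^{-1/2}$.
Thus, $\phi(w_k)$ has the sign $(-1)^k$ and $\phi(1/w_k)$ has the sign $-(-1)^k$.
This gives $2N+1$ zeros in $(1/w_N,w_N)$.
As $\phi$ is odd, their negatives are the remaining zeros.
\end{proof}

\subsection{Error analysis}
\begin{theorem}\label{thm:explicit}
Let $A$ be HPD with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa\ge4$. For $\alpha\in(0,1)$ and $B\ge5$, set
\begin{equation}\label{eq:param}
 l=-\log\frac{B}{\alpha c},\qquad r=\log\frac{B}{(1-\alpha)c},\qquad h=\frac{\pi^2}{B}.
\end{equation}
Then, every refinement of $(l,r,h)$ satisfies
\[
 \|I-A^{-\alpha}T(l',r',h')\|\le14B^2\e^{-B},
\]
and there is a refinement whose number $m$ of abscissas satisfies \eqref{eq:newcount}.
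\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:newcount} equals $(r-l)/h+2$, which proves the last claim.
By the spectral theorem, it remains to bound the quadrature error for
\[
 g=\lambda^{-\alpha}f_\lambda=\frac{\sin(\alpha\pi)}{\pi}\,\frac{(t/\lambda)^\alpha}{1+t/\lambda}\,\frac{t'}{t},
 \qquad \lambda\in[\kappa^{-1/2},\kappa^{1/2}].
\]
This function is analytic in $\D_{\pi/2}$ by Lemma~\ref{lem:omit}.
It is invariant under $(x,\lambda,\alpha)\mapsto(-x,1/\lambda,1-\alpha)$.

First, we bound the discretization error. By the symmetry, we may assume $\lambda\le1$.
Let $z=x+\ii y\in\D_{\pi/2}$, and put
\[
 \eta=\cos y,\qquad q=\frac{|t(z)|}{\lambda},\qquad v(x)=\log\frac{\sinh(c\eta\e^x)}{\lambda\sinh(c\eta\e^{-x})}.
\]
If $\re w=\eta|w|>0$, the identity $|\sinh w|^2=\sinh^2(\re w)+\sin^2(\im w)$ gives
\[
 \sinh(\re w)\le|\sinh w|\le\eta^{-1}\sinh(\re w),\qquad|\coth w|\le\coth(\re w).
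\]
Together with \eqref{eq:logder}, this yields
\begin{equation}\label{eq:qv}
 |\log q-v(x)|\le\log(1/\eta),\qquad |t'(z)/t(z)|\le v'(x)/\eta,\qquad v'(x)\ge2 .
\end{equation}
We claim that
\begin{equation}\label{eq:gbound}
 |g(z)|\le\frac{5\sin(\alpha\pi)}{\pi\eta}\,\min\{q^\alpha,q^{\alpha-1}\}\,v'(x).
\end{equation}
For $q\notin[\frac12,2]$, this follows from \eqref{eq:qv} and $|1+t/\lambda|\ge\frac12\max\{1,q\}$.
For $q\in[\frac12,2]$, note that $t$ omits $[-2\lambda,-\lambda]$ because $2\lambda\le\kappa^{1/2}$.
Hence, $\frac12\log[(t+\lambda)/(t+2\lambda)]$ maps $\D_{\pi/2}$ into itself, and its derivative is at most $1/\eta$ in modulus by the Schwarz--Pick lemma.
Therefore,
\[
 |g(z)|=\frac{\sin(\alpha\pi)}{\pi}\,q^{\alpha-1}\Bigl|\frac{t'}{t+\lambda}\Bigr|
 \le\frac{\sin(\alpha\pi)}{\pi}\,q^{\alpha-1}\,\frac{2(q+2)}{\eta},
\]
and \eqref{eq:gbound} follows from $q+2\le5\min\{q,1\}$ and $v'\ge2$.

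By \eqref{eq:qv} and \eqref{eq:gbound}, $g$ tends to zero uniformly in every narrower strip.
Taking $v$ as the variable of integration and using $\sin(\alpha\pi)\le4\alpha(1-\alpha)$, we get
\[
 \int_\R|g(x+\ii y)|\dd x\le\frac{5\sin(\alpha\pi)}{\pi\eta}\Bigl(2\log\frac1\eta+\frac1{\alpha(1-\alpha)}\Bigr)\le\frac{10}{\pi\eta}\Bigl(2+\log\frac1\eta\Bigr).
\]
Put $B'=\pi^2/h'\ge B$ and $d=\frac\pi2(1-1/B')$, so that $\eta\ge1/B'$ in $\D_d$.
By Theorem~\ref{thm:TW}, the discretization error is at most
\[
 \frac{20B'(2+\log B')}{\pi(\e^{B'-1}-1)}\le13B'^2\e^{-B'}\le13B^2\e^{-B}.
\]

Next, we bound the truncation error for any $\lambda\in[\kappa^{-1/2},\kappa^{1/2}]$.
For $x\ge r$, put $s=c\e^x\ge5$ and $u=(1-\alpha)s\ge B$.
Since $c^2/s\le\pi/20$ and $\lambda c^2\le\pi/2$,
\[
 \frac{t(x)}\lambda\ge\frac{0.49\,\e^s}{1.01\,\lambda c^2/s}\ge\e^s,\qquad\frac{t'(x)}{t(x)}\le1.25\,s .
\]
With $\sin(\alpha\pi)\le\pi(1-\alpha)$, we obtain $0\le g(x)\le1.25\,u\e^{-u}$, and this majorant decreases in $x$.
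The terms omitted on the right thus sum to at most $1.25(hB/2+1)\e^{-B}<7.5\,\e^{-B}$.
The same bound holds on the left by the symmetry.
Finally, $13B^2+15\le14B^2$.
\end{proof}

\subsection{Algorithm}
Theorem~\ref{thm:explicit} leads to Algorithm~\ref{alg}, whose relative error in exact arithmetic is at most $\epsilon$.
The mesh halving strategy of \cite[Alg.~2]{TSMKZ} can also be used with \eqref{eq:new}.

\begin{algorithm}[ht]
\caption{DE formula with the transformation \eqref{eq:new}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input} HPD matrix $A$ with spectrum in $[a,b]$, $a>0$; $\alpha\in(0,1)$; $\epsilon\in(0,1)$.
\State $\kappa=\max\{b/a,4\}$, $c=(\pi/2)^{1/2}\kappa^{-1/4}$
\State Find $B\ge5$ with $14B^2\e^{-B}=\epsilon$, and set $l,r,h$ by \eqref{eq:param}
\State $N=\lceil(r-l)/h\rceil$
\State Compute $T=T(l,l+Nh,h)$ for the matrix $A/\sqrt{ab}$
\Statex \textbf{Output} $(ab)^{\alpha/2}T\approx A^\alpha$
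\end{algorithmic}
\end{algorithm}

\section{The optimal transformation for general matrices}\label{sec:opt}
Fix $\alpha\in(0,1)$.
Let $\A$ be a set of square matrices, let $\Sigma$ be the closure of the union of their spectra, and put $S=\Sigma\cup\{\bar\lambda\colon\lambda\in\Sigma\}$.
We assume the following.
\begin{enumerate}
\item[(A1)] The set $S$ is compact, does not meet $(-\infty,0]$, and has at least two points.
\item[(A2)] There are $K,\nu\ge1$ such that $\|(zI-A)^{-1}\|\le K\max\{\varrho^{-1},\varrho^{-\nu}\}$ whenever $A\in\A$ and $\varrho=\operatorname{dist}(z,\Sigma)>0$.
\end{enumerate}
Condition (A2) is automatic when $\A$ consists of one matrix.
Both conditions hold for the class $\A_\kappa$ of all HPD matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, $\kappa>1$.
Below, $C$ denotes positive constants that may depend on $\A$, $\alpha$, and the transformation.

\subsection{The constant $\gamma$ and the main theorem}\label{sec:gamma}
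The definition of $\gamma=\gamma(S,\alpha)$ has two cases.

\emph{Irrational $\alpha$.}
Let $\Omega$ be the component of $\C\setminus(\{0\}\cup(-S))$ that contains $(0,\infty)$.
Let $t_*\colon\D_{\pi/2}\to\Omega$ be the universal covering map with $t_*(0)=1$ and $t_*'(0)>0$.
It commutes with conjugation, and so it parametrizes $(0,\infty)$ by hyperbolic arc length.
The points $0$ and $\infty$ are punctures of $\Omega$.
By the standard form of a covering map at a puncture \cite[Sect.~IV.9]{FK}, there are $c_\pm>0$ such that $t_*(z)^{\mp1}$ is an analytic function of $\exp(-c_\pm\e^{\pm z})$ with a simple zero at the origin.
In particular,
\begin{equation}\label{eq:cusp}
 \pm\log|t_*(z)|=c_\pm\re\e^{\pm z}+O(1)\qquad(\re\e^{\pm z}\to\infty).
\end{equation}
We set $\gamma=c_+c_-$.
Equivalently, $[\e^{-R},\e^R]$ has hyperbolic length $2\log R-\log\gamma+o(1)$ in $\Omega$ as $R\to\infty$.

\emph{Rational $\alpha$.}
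Let $p\ge2$ be the denominator of $\alpha$ in lowest terms.
Let $\Omega$ be the component of $\{w\in\C\cup\{\infty\}\colon-w^p\notin S\}$ that contains the arc $[0,\infty]$, and let $D$ be the hyperbolic length of this arc.
Denote by $\sigma(s)$ the norm of the integral operator on $L^2(0,1)$ with kernel $\sqrt s\,J_0(2\sqrt{sxy})$, where $J_0$ is the Bessel function.
This is the finite Hankel transform studied by Slepian \cite{Slepian}, and $\sigma$ is an increasing bijection from $(0,\infty)$ to $(0,1)$; see Appendix~\ref{app}.
We define $\gamma$ by
\begin{equation}\label{eq:gammarat}
 \sigma(\gamma/p^2)=\sech(D/2).
\end{equation}

In both cases $\Omega$ omits at least three points of the sphere by (A1), so it is hyperbolic.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and put $E_*=-\log(\alpha(1-\alpha)\gamma)$.
Every transformation $t$ satisfies
\begin{equation}\label{eq:lower}
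 \limsup_{L\to\infty}\left(\frac{\pi^2m_t(\e^{-L})}{L}-2\log L\right)\ge E_* .
\end{equation}
Moreover, there is a transformation $t_*$ such that
\begin{equation}\label{eq:upper}
 m_{t_*}(\e^{-L})\le\frac{L}{\pi^2}\,(2\log L+E_*)+O(\sqrt L\log L)\qquad(L\to\infty).
\end{equation}
For irrational $\alpha$, the covering map above is such a transformation.
\end{theorem}

Section~\ref{sec:growth} finds the fastest growing analytic transformation, and Section~\ref{sec:up} deduces \eqref{eq:upper}.
Section~\ref{sec:low} shows that any competitive transformation is analytic and proves \eqref{eq:lower}.

\subsection{Growth of analytic transformations}\label{sec:growth}
Let $\M$ be the set of transformations $t\colon\R\to(0,\infty)$ such that $t$ and $t^\alpha$ extend meromorphically to $\D_{\pi/2}$ and $t$ omits $-S$ there.
For $t\in\M$, we have $(t^\alpha)'/t^\alpha=\alpha t'/t$.
Hence, $|t^\alpha|=|t|^\alpha$, and a comparison of residues shows that $k\alpha$ is an integer whenever $t$ has a zero or pole of order $k$.
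Consequently, the function
\begin{equation}\label{eq:w}
 w=t\quad(\alpha\text{ irrational}),\qquad w=t^{1/p}\quad(\alpha\text{ rational}),
\end{equation}
taken positive on $\R$, is a holomorphic map from $\D_{\pi/2}$ into $\Omega$.
We say that $t\in\M$ \emph{has rates} $c_\pm>0$ if there is $C$ such that
\begin{equation}\label{eq:rates}
 \pm\log|t(z)|\ge c_\pm\re\e^{\pm z}-C\qquad\text{whenever }\re\e^{\pm z}\ge C .
\end{equation}

The rational case needs the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:two}
Let $D>0$ and $\beta=\tanh(D/4)$. For $b_\pm>0$, consider analytic maps $W\colon\Hp\to\Disk$ such that
\begin{equation}\label{eq:interp}
 \e^{b_+\zeta}(W(\zeta)-\beta)\quad\text{and}\quad\e^{b_-/\zeta}(W(\zeta)+\beta)\quad\text{are bounded in }\Hp.
\end{equation}
If such a map exists, then $\sigma(b_+b_-)\le\sech(D/2)$.
If $b_+=b_-=b$ and $\sigma(b^2)=\sech(D/2)$, there is such a map that sends $(0,\infty)$ increasingly onto $(-\beta,\beta)$.
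\end{lemma}

\begin{proposition}\label{prop:growth}
Every $t\in\M$ satisfies
\begin{equation}\label{eq:growth}
 \log t(r)\cdot\log\frac1{t(l)}\le(\gamma+o(1))\,\e^{r-l}\qquad(r\to\infty,\ l\to-\infty).
\end{equation}
There is $t_*\in\M$ that has rates $c_\pm$ with $c_+c_-=\gamma$.
\end{proposition}

\begin{proof}
Let $\alpha$ be irrational.
The covering map $t_*$ has no zeros or poles, so it belongs to $\M$, and it has the required rates by \eqref{eq:cusp}.
Any $t\in\M$ lifts to $t=t_*\circ\omega$, where $\omega$ maps $\D_{\pi/2}$ into itself and $\R$ onto $\R$.
The Schwarz--Pick lemma gives $\omega(r)-\omega(l)\le r-l$, and \eqref{eq:growth} follows from \eqref{eq:cusp}.

Let $\alpha$ be rational.
Take the universal covering map $P\colon\Disk\to\Omega$ for which $P(0)$ is the hyperbolic midpoint of the arc $[0,\infty]$ and $P'(0)>0$.
It commutes with conjugation and maps $[-\beta,\beta]$ increasingly onto $[0,\infty]$, where $\beta=\tanh(D/4)$.
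It has a simple zero at $-\beta$ and a simple pole at $\beta$.
Let $W$ be given by the second part of Lemma~\ref{lem:two} with $b=\sqrt\gamma/p$.
Then,
\[
 t_*(z)=P(W(\e^z))^p
\]
belongs to $\M$ because $p\alpha$ is an integer, and it has rates $c_\pm=pb$ by \eqref{eq:interp}.

For an arbitrary $t\in\M$, lift \eqref{eq:w} to $w(z)=P(W(\e^z))$, where now $W\colon\Hp\to\Disk$ is the lift that maps $(0,\infty)$ onto $(-\beta,\beta)$.
We use the Ahlfors--Heins theorem \cite{AH,Hayman}: if $\phi\not\equiv0$ is bounded and analytic in $\Hp$, there is $b\in[0,\infty)$ such that $\e^{b\zeta}\phi(\zeta)$ is bounded and $\zeta^{-1}\log|\phi(\zeta)|\to-b$ as $\zeta\to+\infty$ outside a set of finite logarithmic measure.
Applied to $W(\zeta)-\beta$ and $W(1/\zeta)+\beta$, it gives $b_\pm\ge0$ that satisfy \eqref{eq:interp} and
\[
 \pm\log t(x)=-p\log|W(\e^x)\mp\beta|+O(1)\le(pb_\pm+o(1))\,\e^{\pm x}
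\]
as $x\to\pm\infty$ outside a set of finite measure.
Since $t$ is monotone, the exceptional set can be dropped.
Finally, $p^2b_+b_-\le\gamma$. This is trivial if $b_+b_-=0$, and otherwise it follows from Lemma~\ref{lem:two} and \eqref{eq:gammarat}.
\end{proof}

\subsection{Upper bound}\label{sec:up}
The following proposition and Proposition~\ref{prop:growth} prove \eqref{eq:upper}.

\begin{proposition}\label{prop:up}
If $t\in\M$ has rates $c_\pm$, then
\[
 m_t(\e^{-L})\le\frac L{\pi^2}\bigl(2\log L-\log(\alpha(1-\alpha)c_+c_-)\bigr)+O(\sqrt L\log L).
\]
\end{proposition}

\begin{proof}
Let $0<\delta<1$. First, we show that
\begin{equation}\label{eq:schottky}
 |t(z)+\lambda|\ge\e^{-C/\delta}\qquad(z=x+\ii y\in\D_{\pi/2-\delta/2},\ \lambda\in S).
\end{equation}
Ahlfors's form of Schottky's theorem \cite{Ahlfors}, transferred to the strip, states that an analytic function $\phi$ omitting $0$ and $1$ satisfies $\log|\phi(z)|\le\e^\rho(7+\log^+|\phi(x)|)$, where $\rho$ is the hyperbolic distance from $x$ to $z$.
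Here $\e^\rho\le2/\cos y\le C/\delta$.

Choose $\lambda'\in S$ with $|\lambda'-\lambda|\ge\frac12\operatorname{diam}S$.
For irrational $\alpha$, let $(k_1,k_2,k_3)=(-\lambda,-\lambda',\infty)$.
For rational $\alpha$, let $k_1$ and $k_2$ be any $p$th roots of $-\lambda$ and $-\lambda'$, and let $k_3=\e^{2\pi\ii/p}k_1$.
The function $w$ in \eqref{eq:w} omits these three points.
They are separated from one another, and $k_1$ is separated from $[0,\infty]$, uniformly in $\lambda$.
Let $\phi$ be $w$ followed by the M\"obius map that sends $(k_1,k_2,k_3)$ to $(\infty,0,1)$.
Then, $|\phi|\le C$ on $\R$, and Schottky's theorem gives $|w(z)-k_1|\ge\e^{-C/\delta}$.
This is \eqref{eq:schottky} for irrational $\alpha$. For rational $\alpha$, we multiply over the $p$ choices of $k_1$.

Next, we bound $F$.
By (A2) and Cauchy's integral formula, $\|A\|\le C$ on $\A$.
By (A2) and \eqref{eq:schottky}, $\|A(tI+A)^{-1}\|\le\e^{C/\delta}/(1+|t|)$ in $\D_{\pi/2-\delta/2}$.
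Fix distinct $\lambda_1,\lambda_2\in S$.
The functions $a_j=t^\alpha/(t+\lambda_j)$ are analytic in $\D_{\pi/2}$, and
\[
 a_j'=t^{\alpha-1}t'\,\frac{\alpha\lambda_j-(1-\alpha)t}{(t+\lambda_j)^2},
 \qquad\text{so that}\qquad
 \frac{|t|^{\alpha-1}|t'|}{1+|t|}\le C(|a_1'|+|a_2'|).
\]
Hence, $F$ has only removable singularities in $\D_{\pi/2}$, and
\begin{equation}\label{eq:Fa}
 \|F(z)\|\le\e^{C/\delta}\bigl(|a_1'(z)|+|a_2'(z)|\bigr)\qquad(z\in\D_{\pi/2-\delta/2}).
\end{equation}
In the same strip, \eqref{eq:schottky} and \eqref{eq:rates} give
\[
 |a_j(z)|\le\e^{C/\delta}\frac{|t|^\alpha}{1+|t|}\le\e^{C/\delta}\exp(-\delta\e^{|x|}/C).
\]
By Cauchy's estimate and \eqref{eq:Fa}, a bound of the same form holds for $\|F\|$ in $\D_{\pi/2-\delta}$.
Theorem~\ref{thm:TW} thus applies with $d=\pi/2-\delta$ and $N=\e^{C/\delta}$.
With $\delta=\sqrt h$, the discretization error on any grid of small mesh size $h$ is at most
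\begin{equation}\label{eq:disc}
 \exp(-\pi^2/h+C/\sqrt h).
\end{equation}

Finally, we truncate.
For real $x$ with $|x|$ large, use \eqref{eq:Fa} with $\delta=\frac12$, the bound \eqref{eq:rates}, and Cauchy's estimate on the disk of radius $\e^{-|x|}$ about $x$.
This gives $\|F(x)\|\le Cu\e^{-u}$, where $u=(1-\alpha)c_+\e^x$ for $x>0$ and $u=\alpha c_-\e^{-x}$ for $x<0$.
Choose $l<0<r$ so that $u=L+\sqrt L$ at both points, and choose $h$ so that \eqref{eq:disc} equals $\e^{-L}/2$.
Then, $\pi^2/h=L+O(\sqrt L)$.
For large $L$, every refinement has discretization error at most $\e^{-L}/2$ and truncation error $O(\e^{-L-\sqrt L})$.
Thus, $(l,r,h)$ is $\e^{-L}$-admissible, and $(r-l)/h$ has the stated size.
\end{proof}

\begin{remark}
The leading term $2L\log L/\pi^2$ is attained for general matrices by an elementary transformation of the form used in \cite{SO}.
Suppose that $|\log|\lambda||\le M$ and $|\arg\lambda|\le\vartheta<\pi$ on $S$.
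Take $t(x)=\exp(ax+2b\sinh x)$, where $a,b>0$ and $a\pi/2+2b\cosh(M/a)\le\pi-\vartheta$.
If $z\in\D_{\pi/2}$ and $|\log|t(z)||\le M$, then $|\re z|\le M/a$, and so $|\im(az+2b\sinh z)|<\pi-\vartheta$.
Hence, $t\in\M$, and it has rates $c_\pm=b$.
\end{remark}

\subsection{Lower bound}\label{sec:low}
Now let $t$ be an arbitrary transformation.
Since $t$ is monotone, $f_\lambda\in L^1(\R)$ for $\lambda\in S$.
For a constant $C_0$ and $L>C_0$, define $l(L)<r(L)$ by
\begin{equation}\label{eq:lr}
 \log t(l(L))=-\frac{L-C_0}{\alpha},\qquad\log t(r(L))=\frac{L-C_0}{1-\alpha}.
\end{equation}
We introduce the nondecreasing functions
\[
 X(L)=r(L)-l(L),\qquad
 \Xi(L)=\inf\{\xi_0\ge0\colon|\hat f_\lambda(\xi)|\le\e^{-L}\text{ for all }|\xi|\ge\xi_0,\ \lambda\in S\}.
\]
For large $L$, $\Xi(L)>0$ because $\hat f_\lambda(0)=\lambda^\alpha$.

\begin{lemma}\label{lem:nec}
If $C_0$ is large enough, then $m_t(\e^{-L})\ge X(L)\,\Xi(L)/(2\pi)$ for all large $L$.
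\end{lemma}

\begin{proof}
Let $(l,r,h)$ be $\epsilon$-admissible with $\epsilon=\e^{-L}$.
The norm dominates the spectral radius, so the scalar error of each refinement is at most $\epsilon$ at every eigenvalue.
By continuity and conjugation, this holds at every $\lambda\in S$.

Let $h'\le h$.
For almost every $s$, the series $h'\sum_kf_\lambda(s+kh')$ converges absolutely and is a limit of trapezoidal sums of refinements.
It therefore differs from $\lambda^\alpha$ by at most $\epsilon$.
As a periodic function of $s$, it has the Fourier coefficients $\hat f_\lambda(2\pi j/h')$, $j\in\mathbb Z$.
Thus, $|\hat f_\lambda(\pm2\pi/h')|\le\epsilon$, which proves $2\pi/h\ge\Xi(L)$.

Fix $\lambda\in S$ and $x\ge r$.
Average the scalar sum $T(x+s-Nh',x+s,h')$ over $s\in[0,h']$, and let $N\to\infty$ and then $h'\to0$.
The limit is $\int_{-\infty}^xf_\lambda$, and so $|\int_x^\infty f_\lambda|\le\epsilon$.
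On the other hand,
\[
 \Bigl|\int_{r(L)}^\infty f_\lambda\Bigr|
 =\frac{\sin(\alpha\pi)}{\pi}\Bigl|\int_{t(r(L))}^\infty\frac{\lambda v^{\alpha-1}}{v+\lambda}\dd v\Bigr|
 \sim\frac{|\lambda|\sin(\alpha\pi)}{\pi(1-\alpha)}\,\e^{C_0-L}.
\]
This exceeds $\epsilon$ if $C_0$ and $L$ are large, and then $r>r(L)$.
The same argument at the left end gives $l<l(L)$.
\end{proof}

The next lemma is an uncertainty principle.
Its proof is the Poisson integral argument familiar from the Levinson--Beurling theory of quasi-analyticity; see \cite{Koosis}.

\begin{lemma}\label{lem:unc}
There are $L_0,C_1>0$ such that, for $L\ge L_0$,
\[
 \frac\pi4X(L)\ge Y(L):=\int_{L_0}^L\arctan\frac1{\Xi(s)}\dd s-C_1 .
\]
\end{lemma}

\begin{proof}
Fix $\lambda\in S$.
If $\lambda$ is real, then $f_\lambda\ge0$.
Otherwise, the nonnegative function $t't^{\alpha-1}/|t+\lambda|^2$ is a linear combination of $f_\lambda$ and $f_{\bar\lambda}$.
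In either case, there is a linear combination $g\ge0$ of $f_\lambda$ and $f_{\bar\lambda}$ with $\int g=1$.
By \eqref{eq:lr}, its integral outside $[l(L),r(L)]$ is at most $C\e^{-L}$. Choose $L_0$ so large that this is at most $\frac12$.

Put $G(\xi)=\int_{l(L)}^{r(L)}g(x)\e^{-\ii\xi x}\dd x$.
For real $\xi$, we have $|G(\xi)|\le1$. Moreover, $|G(\xi)|\le C\e^{-s}$ if $L_0\le s\le L$ and $|\xi|>\Xi(s)$.
Since $\Xi$ is nondecreasing,
\[
 \log|G(\xi)|\le C-\int_{L_0}^L\mathbf 1_{\{|\xi|>\Xi(s)\}}\dd s .
\]
The function $\e^{\ii\xi r(L)}G(\xi)$ is bounded and analytic in the upper half-plane, and so is $\e^{\ii\xi l(L)}G(\xi)$ in the lower one.
Adding their Poisson inequalities at $\xi=\ii$ and $\xi=-\ii$, we get
\[
 \log\bigl(G(\ii)G(-\ii)\bigr)-X(L)\le\frac2\pi\int_\R\frac{\log|G(\xi)|}{1+\xi^2}\dd\xi\le C-\frac4\pi\int_{L_0}^L\arctan\frac1{\Xi(s)}\dd s .
\]
The Cauchy--Schwarz inequality gives $G(\ii)G(-\ii)\ge G(0)^2\ge\frac14$, and the lemma follows.
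\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
We may assume that the upper limit is less than $+\infty$.
By Lemmas~\ref{lem:nec} and \ref{lem:unc}, there is $C_2$ such that, with $\tau=\log L+C_2$,
\begin{equation}\label{eq:key}
 \frac1{\Xi(L)}\ge\frac{\pi X(L)}{4L\tau}\ge\frac{Y(L)}{L\tau}\qquad\text{for all large }L.
\end{equation}

\emph{Step 1: the integrands are analytic in a strip.}
Since $X$ is positive and nondecreasing and $\int^\infty\mathrm{d}L/(L\tau)=\infty$, the first inequality in \eqref{eq:key} shows that $Y\to\infty$.
Also, $Y/(L\tau)\le\pi/(2\tau)$.
Using $\arctan u\ge u-u^3/3$, we obtain, for almost all large $L$,
\[
 \frac{\mathrm{d}\log Y}{\mathrm{d}\tau}=\frac LY\arctan\frac1\Xi\ge\frac LY\arctan\frac{Y}{L\tau}\ge\frac1\tau-\frac1{\tau^3}.
\]
Thus, $\log(Y/\tau)-1/(2\tau^2)$ is eventually nondecreasing.
Consequently, $Y/\tau$ has a limit $d\in(0,\infty]$, and
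\begin{equation}\label{eq:Ybound}
 Y(L)\le d\tau\,\e^{1/(2\tau^2)}=d\log L+O(1)\qquad\text{if }d<\infty.
\end{equation}
By \eqref{eq:key}, $\liminf L/\Xi(L)\ge d$.
Hence, $\hat f_\lambda(\xi)=O(\e^{-d'|\xi|})$ for every $d'<d$, and each $f_\lambda$, $\lambda\in S$, agrees almost everywhere with a function analytic in $\D_d$.
Such a function cannot vanish on an interval unless it is zero, so $t$ is defined on all of $\R$.

\emph{Step 2: the transformation is meromorphic in that strip.}
By Step 1, the functions $g_\lambda=t't^{\alpha-1}/(t+\lambda)$, $\lambda\in S$, extend analytically to $\D_d$.
For distinct $\lambda,\mu\in S$, the identities
\[
 t=\frac{\mu g_\mu-\lambda g_\lambda}{g_\lambda-g_\mu},\qquad t^\alpha=\frac{t(t+\lambda)g_\lambda}{t'}
\]
extend $t$ and $t^\alpha$ meromorphically.
Suppose that $t(z_0)=-\lambda$ for some $\lambda\in S$.
Then, $t'/(t+\lambda)$ has a pole at $z_0$ while $t^\alpha/t$ is finite and nonzero, which contradicts the analyticity of $g_\lambda$.
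Therefore, $t$ omits $-S$.
As in Section~\ref{sec:growth}, \eqref{eq:w} is a nonconstant holomorphic map from $\D_d$ into $\Omega$.
Picard's theorem gives $d<\infty$, and $x\mapsto t(2dx/\pi)$ belongs to $\M$.
Inserting \eqref{eq:lr} into \eqref{eq:growth}, we get
\begin{equation}\label{eq:Xlow}
 \frac{\pi}{2d}X(L)\ge2\log L+E_*-o(1).
\end{equation}

\emph{Step 3: the mesh size.}
Let $\theta>0$.
The inequality $L\arctan(1/\Xi(L))\ge d+\theta/\log L$ cannot hold for all large $L$, because it would give $Y\ge d\log L+\theta\log\log L-O(1)$, contrary to \eqref{eq:Ybound}.
Hence, along some sequence $L\to\infty$,
\[
 \Xi(L)\ge\frac Ld\Bigl(1-o\Bigl(\frac1{\log L}\Bigr)\Bigr).
\]
Along this sequence, Lemma~\ref{lem:nec} and \eqref{eq:Xlow} yield
\[
 \frac{\pi^2m_t(\e^{-L})}{L}\ge\frac{\pi X(L)}{2d}\cdot\frac{d\,\Xi(L)}{L}\ge2\log L+E_*-o(1).\qedhere
\]
\end{proof}

\begin{remark}
Neither the two-point condition in (A1) nor the persistence under refinement can be removed from Theorem~\ref{thm:main}.
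For $A=\lambda I$ with $\lambda>0$, one can choose $t$ so that $f_\lambda$ is a Gaussian, and then $m_t(\e^{-L})=O(L)$.
For $\alpha=\frac12$, the third method in \cite{HHT} is a midpoint rule on a bounded interval that converges geometrically, but its grid is tied to the endpoints.
\end{remark}

\subsection{Comparison of the convergence speed}
We return to the class $\A_\kappa$ and compare the standard DE formula, the formula of Section~\ref{sec:explicit}, and the optimum.

\begin{proposition}\label{prop:compare}
Let $\A=\A_\kappa$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\kappa>1$ and $t(x)=\exp(a\sinh x)$ with any $a>0$, then
\[
 \limsup_{L\to\infty}\frac{m_t(\e^{-L})}{L\log L}\ge\frac{\log\kappa}{2\pi^2}.
\]
\item[(ii)] If $\kappa\ge100$, then $\pi/2\le\gamma\sqrt\kappa\le4.2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There is $z_0=x_0+\ii y_0$ with $x_0>0$, $0<y_0<\pi/2$, and $a\sinh z_0=\frac12\log\kappa+\ii\pi$.
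It is a pole of $f_{\sqrt\kappa}$, and $y_0<\tan y_0=2\pi\tanh(x_0)/\log\kappa$.
Hence, $\limsup\Xi(L)/L\ge1/y_0\ge\log\kappa/(2\pi)$, since otherwise $f_{\sqrt\kappa}$ would be analytic at $z_0$.
As $X(L)\sim2\log L$, Lemma~\ref{lem:nec} gives the claim.

(ii) Put $k=\kappa^{-1/2}\le0.1$.
By Lemma~\ref{lem:omit}, the transformation \eqref{eq:new} belongs to $\M$, and it has rates $c_\pm=c$.
Thus, $\gamma\ge c^2=\pi k/2$ by \eqref{eq:growth}.

The function $\sqrt{(v+k)/(v+1/k)}$ maps the complement of $-S$ in the sphere conformally onto $\Hp$ and sends $0,\infty$ to $k,1$.
These points are at hyperbolic distance $D_1=\log(1/k)$.
There is therefore a conformal map $\Phi$ of that complement onto $\Disk$ with $\Phi(\infty)=-\Phi(0)=\tanh(D_1/4)$.
For $t_*$ from Proposition~\ref{prop:growth}, the map $W(\zeta)=\Phi(t_*(\log\zeta))$ satisfies \eqref{eq:interp} with $b_\pm=c_\pm$.
Lemma~\ref{lem:two} gives
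\[
 \sigma(\gamma)\le\sech(D_1/2)=2\sqrt k/(1+k).
\]
Testing the operator on the constant function and using $J_0(2\sqrt u)\ge1-u$, we have $\sigma(s)\ge\sqrt s\,(1-s/4)$.
For $k\le0.1$, this gives $\sigma(4.2k)\ge2\sqrt k/(1+k)$, and so $\gamma\le4.2k$.
\end{proof}

By (i), the factor $\log\kappa$ in \eqref{eq:oldcount} is not an artifact of the analysis, and tuning the constant in front of $\sinh x$ does not remove it.
The leading coefficient of the standard formula is at least $\frac14\log\kappa$ times the optimal value $2/\pi^2$.
By (ii) and Proposition~\ref{prop:up}, the transformation \eqref{eq:new} has the optimal leading coefficient, and for $\kappa\ge100$ its second coefficient exceeds $E_*$ by at most $\log(8.4/\pi)<1$.

As an illustration, take $\alpha=\frac12$, $\kappa=10^{16}$, and the relative tolerance $10^{-16}$, and ignore the prefactors in both error estimates.
Then, \eqref{eq:old} with the interval of \cite{TSMKZ} has $d_0\approx0.168$ and $r-l\approx9.1$, which gives about $320$ abscissas.
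The count \eqref{eq:newcount} with $B=\log10^{16}$ is about $100$.
These numbers are evaluations of the estimates and not experimental results.

\section{Conclusion}\label{sec:concl}
We proposed a DE transformation for HPD matrices under which $\log\kappa$ and $\log\log(1/\epsilon)$ contribute additively to the cost per digit.
Under (A1) and (A2), we also determined the first two asymptotic terms of the least cost, in the sense of the upper limit, among all fixed transformations whose accuracy persists under refinement.
The first term is the same for all such matrices, and the spectrum enters only the second.

All estimates are for exact arithmetic.
The effect of rounding errors and the efficient computation of $t_*$ for a non-Hermitian spectrum remain to be studied.

\appendix
\section{Proof of Lemma~\ref{lem:two}}\label{app}
\emph{The function $\sigma$.}
We identify $L^2(0,\infty)$ with the Hardy space $H^2$ of $\Hp$ through the Laplace transform.
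Put $\theta_+=\e^{-b_+\zeta}$, $\theta_-=\e^{-b_-/\zeta}$, and $K_\pm=H^2\ominus\theta_\pm H^2$.
The map $(Uf)(\zeta)=\zeta^{-1}f(1/\zeta)$ is a unitary involution of $H^2$, and
\[
 K_+=L^2(0,b_+),\qquad K_-=UL^2(0,b_-).
\]
Since $\int_0^\infty J_0(2\sqrt{xy})\e^{-\zeta x}\dd x=\zeta^{-1}\e^{-y/\zeta}$, the operator $U$ has the kernel $J_0(2\sqrt{xy})$.
After rescaling both intervals to $(0,1)$, we find
\[
 \max\{|\langle u_+,u_-\rangle|\colon u_\pm\in K_\pm,\ \|u_\pm\|=1\}=\sigma(b_+b_-).
\]
The function $\sigma$ is continuous and tends to $0$ at $0$. It tends to $1$ at $\infty$ because $U$ is unitary.
A nonzero element of $K_-$ is an entire function of $x$ and cannot vanish on an interval.
Hence, $\sigma$ is strictly increasing and less than $1$.

\emph{Necessity.}
Write $\sigma$ for $\sigma(b_+b_-)$.
The sum $K_++K_-$ is direct and closed, and the operator $R(u_++u_-)=\beta(u_+-u_-)$ on it has norm $\beta\sqrt{(1+\sigma)/(1-\sigma)}$.
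This norm is at most $1$ exactly when
\[
 \sigma\le(1-\beta^2)/(1+\beta^2)=\sech(D/2).
\]
Let $M_W$ be multiplication by $W\in H^\infty$.
Condition \eqref{eq:interp} means that $W\mp\beta\in\theta_\pm H^\infty$, or equivalently that $M_W^*=R$ on $K_++K_-$.
If $|W|<1$, then $\|R\|\le\|M_W\|\le1$. This proves the first claim.

\emph{Existence.}
Let $b_\pm=b$ and $\sigma=\sech(D/2)$, so that $\|R\|=1$.
Sarason's theorem \cite{Sarason} states the following for an inner function $\theta$: a bounded operator on $H^2\ominus\theta H^2$ that commutes with the restrictions of all $M_\phi^*$, $\phi\in H^\infty$, is the restriction of some $M_W^*$ with $\|W\|_\infty$ equal to its norm.
Here $K_++K_-=H^2\ominus\theta_+\theta_-H^2$ because $\theta_\pm$ are coprime, and $R$ commutes with every $M_\phi^*$ because $K_\pm$ are invariant.
Thus, there is $W$ with $\|W\|_\infty=1$ that satisfies \eqref{eq:interp}.
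Along the positive axis it tends to $-\beta$ at $0$ and to $\beta$ at $\infty$.
In particular, it is nonconstant and maps $\Hp$ into $\Disk$.

\emph{Monotonicity.}
Take unit vectors $u_\pm\in K_\pm$ with $\langle u_+,u_-\rangle=\sigma$, of the form
\[
 u_+(\zeta)=\int_0^b\varphi_+(x)\e^{-\zeta x}\dd x,\qquad u_-(\zeta)=\frac1\zeta\int_0^b\varphi_-(x)\e^{-x/\zeta}\dd x,
\]
where $\varphi_\pm$ are real singular functions of the kernel $J_0(2\sqrt{xy})$ on $(0,b)^2$. They are smooth on $[0,b]$.
The contraction $M_W^*$ maps $u_+-u_-$ to $\beta(u_++u_-)$, which has the same norm.
Therefore, $M_WM_W^*$ fixes $u_+-u_-$, that is,
\begin{equation}\label{eq:Wform}
 W=\frac{u_+-u_-}{\beta(u_++u_-)},\qquad\text{and so}\qquad
 u_+'u_--u_+u_-'=\frac\beta2\,W'\,(u_++u_-)^2 .
\end{equation}
In particular, $W$ is real on $(0,\infty)$. The function
\[
 V(\zeta)=\zeta^2\e^{b\zeta+b/\zeta}(u_+'u_--u_+u_-')
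\]
is analytic in $\C\setminus\{0\}$. We show that it is bounded as $|\zeta|\to\infty$.
For $\re\zeta\le1$, the functions $\e^{b\zeta}u_+$ and $\e^{b\zeta}u_+'$ are $O(1/|\zeta|)$ by integration by parts, and $u_-$ and $u_-'$ are $O(1/|\zeta|)$ as well.
For $\re\zeta\ge1$, we use \eqref{eq:Wform}, the bounds $u_\pm=O(1/|\zeta|)$, and $W'=O(\e^{-b\re\zeta})$. The last bound follows from \eqref{eq:interp} and Cauchy's estimate.

Replacing $(u_+,u_-,W(\zeta))$ by $(Uu_-,Uu_+,-W(1/\zeta))$ preserves all these properties and turns $V(\zeta)$ into $V(1/\zeta)$.
Hence, $V$ is also bounded near $0$, and it is constant by Liouville's theorem.
The constant is nonzero because $W$ is nonconstant.
By \eqref{eq:Wform}, $W'$ has no zero in $\Hp$, and so $W$ increases from $-\beta$ to $\beta$ on $(0,\infty)$.\qed

\end{document}
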